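# Recovering Linear Price Impact from Optimal Liquidation Costs: Convex Resiliency and Deterministic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a risk-neutral trader who sells a block order in a falling market, with no deadline and no short sales. Price impact is linear. It consists of a temporary part and an arbitrary non-negative, convex, non-increasing and locally integrable resiliency kernel. When the unaffected price has a known constant drift, we show that the optimized shortfall, as a function of order size, determines both the optimal schedule and the kernel, and we give explicit formulae for the two. We also characterize the attainable impact curves up to a constant factor and prove that the *square-root law* holds for large orders precisely when the kernel is non-zero and integrable.

When the drift is deterministic but unknown and the trader only sells, shortfall and duration together determine the kernel and the drift up to the longest observed duration. This requires that impact is not purely permanent, that optimal selling is uninterrupted and that duration grows continuously from zero. In this setting square-root impact with duration proportional to size forces the kernel to be a multiple of $t^{-1/2}$.

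## 1. Introduction

We ask what the cost of optimally executed orders reveals about the market in which they were executed. A trader with no deadline weighs the price impact of selling quickly against the expected fall in price while she waits. An observer of her results therefore sees an *optimized* impact, which may look very different from the *raw* impact of individual trades.

This distinction is central to Brunovský, Černý and Komadel (2018). In their model raw impact is linear and purely temporary, the price drifts downwards and short sales are excluded. The optimized shortfall per share is then asymptotically proportional to the square root of the order size, in line with the empirical square-root law (Tóth et al., 2011; Bershova and Rakhlin, 2013). They leave open the case of impact that decays according to a general resiliency kernel, and they conjecture that permanent impact has little effect on the strategy.

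Their finding raises a more basic issue. If optimization can turn a linear law into a square root, it might erase the information about raw impact altogether. Moreover, the shortfall mixes the trader's own impact with a price move that would have occurred without her. We show that, for linear impact with a convex kernel, the raw impact can nevertheless be recovered.

Our first result solves the liquidation problem for every such kernel when the price has constant drift $-\kappa$. Let $m(z)$ be the marginal shortfall of an order of size $z$. The function $m$ is concave. Wherever it is differentiable, the optimal duration is $T(z)=2(m(z)-zm'(z))/\kappa$. The time at which a randomly chosen share is sold has the law of
$$T(zV_1^2)-T(zV_1^2V_2^2)+T(zV_1^2V_2^2V_3^2)-\cdots,$$
where the $V_n$ are independent and uniform on $(0,1)$. The kernel does not appear in these formulae.

Our second result recovers the kernel from this schedule by a Fourier integral. For given $\kappa$, different kernels therefore have different optimized impact curves.

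The third result dispenses with knowledge of the drift. Suppose that the expected price path is an unknown continuous function, that optimal selling is uninterrupted and that duration grows continuously from zero. Unless impact is purely permanent, shortfall and duration then identify both the kernel and the expected price path over the observed durations.

Finally, we determine the scope of the square-root mechanism under constant drift. The elasticity of optimized impact always lies between $1/2$ and $1$, and up to a constant factor there is no other restriction. Power laws for optimized impact correspond exactly to power laws for the cumulative kernel.

Section 2 sets out the model and reviews earlier work. Section 3 reduces optimality to a free boundary problem, which Section 4 solves for piecewise affine kernels and Section 5 solves in general. Section 6 recovers the kernel and Section 7 treats unknown drift. Section 8 is devoted to the square-root law and to a comparison with geometric Brownian prices. Conclusions are drawn in Section 9.

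## 2. The model and earlier work

The trader holds $z>0$ shares. A strategy is a finite signed measure $\nu$ on $[0,\infty)$ that records net sales, so the inventory is $Z(t)=z-\nu([0,t])$. When she sells at rate $v$ she receives the affected price
$$S(t)-\eta v(t)-\int_0^tG(t-u)v(u)\,du,$$
where $S$ is the unaffected price.

Throughout, $\eta\ge0$, and $G:(0,\infty)\to[0,\infty)$ is convex, non-increasing and integrable near zero. We put $G(0):=G(0+)\le\infty$. The *kernel* $K$ and the *cumulative kernel* $F$ are
$$K(dt):=2\eta\,\delta_0(dt)+G(|t|)\,dt,\qquad F(t):=\eta+\int_0^tG(u)\,du=\tfrac12K([-t,t]).$$
The set of all such kernels is denoted by $\mathcal K$. A kernel is *purely permanent* if $\eta=0$ and $G$ is constant, and *resilient* otherwise.

The revenue from $\nu$ equals $\int S\,d\nu-\frac12Q(\nu)$, where $Q(\nu):=Q(\nu,\nu)$ and
$$Q(\mu,\nu):=2\eta\int\dot\mu\,\dot\nu\,dt+\iint G(|t-u|)\,\mu(dt)\,\nu(du).$$
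A dot denotes the Lebesgue density. If $\eta>0$ and $\nu\ge 0$ has no square-integrable density we set $Q(\nu)=\infty$. Let $\mathcal E$ be the space of finite signed measures with $Q(|\nu|)<\infty$.

Write $\hat\nu(\xi)=\int e^{i\xi t}\nu(dt)$. Convexity gives $G(t)=G(\infty)+\int_{(0,\infty)}(a-t)^+G''(da)$. For positive $\nu$ and for $\nu\in\mathcal E$, Plancherel's theorem then yields
$$Q(\nu)=G(\infty)\nu(\mathbb R)^2+\frac1{2\pi}\int k|\hat\nu|^2d\xi,\qquad k(\xi):=2\eta+\int\frac{4\sin^2(a\xi/2)}{\xi^2}\,G''(da).\tag{2.1}$$
Thus $Q\ge0$. For a resilient kernel $k>0$ almost everywhere, so $\sqrt Q$ is a norm.

When $K*\mu$ has a density we call that density the *potential* of $\mu$. We fix smooth probability densities $\rho_\varepsilon$ supported in $(0,\varepsilon)$.

**Lemma 2.1.** *i) Let $\mu\ge0$ be a finite measure with bounded potential $U$. Then $\mu\in\mathcal E$, and $Q(\mu,\nu)=\lim_{\varepsilon\to0}\int U\,d(\nu*\rho_\varepsilon)$ for all $\nu\in\mathcal E$. If $\nu$ is carried by $[0,\infty)$ and the restriction of $U$ to $[0,\infty)$ is continuous, the limit equals $\int U\,d\nu$.*

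*ii) Let $K$ be resilient. If $\nu_n\in\mathcal E$ are carried by one compact set, have bounded total variation and satisfy $Q(\nu_n)\to0$, then $\nu_n\to0$ weakly.*

*Proof.* i) We have $Q(\mu*\rho_\varepsilon)=\int U*\rho_\varepsilon\,d(\mu*\rho_\varepsilon)\le\mu(\mathbb R)\sup U$. Fatou's lemma in (2.1) gives $Q(\mu)<\infty$. Dominated convergence in (2.1) gives $Q(\nu-\nu*\rho_\varepsilon)\to0$, while $Q(\mu,\nu*\rho_\varepsilon)=\int U\,d(\nu*\rho_\varepsilon)$ by Fubini's theorem. The last claim follows by bounded convergence.

ii) By Fatou's lemma every weak limit point $\nu$ has $\int k|\hat\nu|^2d\xi=0$, so it vanishes. ∎

Except in Sections 7 and 8.2, the unaffected price is
$$S(t)=s-\kappa t+N(t),$$
where $\kappa>0$ and $N$ is a right-continuous martingale starting at zero. A strategy is admissible, written $\nu\in\mathcal A(z)$, if $\nu\in\mathcal E$ has mass $z$ and $Z\ge0$. Intermediate purchases are thus allowed and short sales are not. We minimize the shortfall,
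$$J(\nu):=\frac12Q(\nu)+\kappa\int_0^\infty Z(t)\,dt,\qquad C(z):=\inf_{\nu\in\mathcal A(z)}J(\nu).\tag{2.2}$$
An adapted strategy with bounded variation and bounded liquidation time has expected shortfall $E[J(\nu)]$, so deterministic strategies suffice. The *optimized impact* is the shortfall per share, $I(z):=C(z)/z$. It includes the loss due to the drift.

The impact specification is the linear propagator model of Bouchaud et al. (2004) and Gatheral (2010). With a fixed horizon and a martingale price it was solved for exponential kernels by Obizhaeva and Wang (2013). Alfonsi, Schied and Slynko (2012) and Gatheral, Schied and Slynko (2012) showed that convex kernels give a unique monotone optimizer. Alfonsi and Schied (2013) describe this optimizer for completely monotone kernels through an infinite-dimensional Riccati equation. Drift, signals and constraints are treated, again on a fixed horizon, by Lorenz and Schied (2013), Abi Jaber and Neuman (2022) and Abi Jaber, De Carvalho and Pham (2024). All these papers take the kernel as given.

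In the opposite direction, the kernel is usually estimated from paths of prices and trades. See Neuman and Zhang (2023), and Fujiwara, Sato and Kanazawa (2026) for the limits of this approach. Cordoni and Lillo (2022) infer a kernel from one optimal fixed-horizon schedule in discrete time and find that it is not unique. Our data contain neither price paths nor schedules.

We borrow from two classical subjects. The first is logarithmic potential theory. There, Buyarov and Rakhmanov (1999) showed that the derivative of a weighted equilibrium measure with respect to its mass is the equilibrium measure of its support. Formula (7.1) is the analogue for our kernels. The duality (6.4) corresponds to the functional of Mhaskar and Saff (1985), which Benko, Dragnev and Orive (2019) use for Riesz kernels.

The second subject is the theory of orthogonal polynomials on the circle. The recursion in Section 4 is a form of the algorithm of Levinson (1947), and Lemma 4.2 is a Bernstein–Szegő identity (Simon, 2005). The continuous theory is due to Krein (1954, 1955). For $\eta>0$ and bounded $G$, the link between the kernel and the fixed-horizon cost in Proposition 6.2 is implicit in his work. Our alternating series is related to the telegraph process with variable switching rate of Kaplan (1964).

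What we add is that the size of an optimally timed order parametrizes this recursion and keeps its measures positive. This gives estimates that are uniform in the kernel, and hence formulae valid on all of $\mathcal K$. We prove everything we need from both subjects.

## 3. Free boundary problem FBP and optimality

At an optimum, the marginal cost of selling one more share should be constant while trading lasts and no smaller afterwards. The following definition expresses this.

**Definition 3.1.** A triple $(\mu,m,\tau)$ solves $\mathrm{FBP}(K,z)$ if $\mu\ge0$ has mass $z$, is carried by $[0,\tau]$, and has a potential $U$ such that

i) $0\le U\le m$ on $\mathbb R$;

ii) $U(t)=m-\kappa t$ for $0\le t\le\tau$;

iii) $U$ is Lipschitz with constant $\kappa$ on $[0,\infty)$.

These conditions imply
$$\kappa\tau\le m,\qquad U(t)\ge(m-\kappa t)^+\quad\text{for }t\ge0.\tag{3.1}$$

**Proposition 3.2.** *If $(\mu,m,\tau)$ solves $\mathrm{FBP}(K,z)$, then $\mu$ is the unique optimal strategy in (2.2), and*
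$$C(z)=zm-\tfrac12Q(\mu),\qquad C(y)\ge C(z)+m(y-z)\quad\text{for all }y>0.\tag{3.2}$$
*In particular, $\mu$ and $m=U(0+)$ are determined by $K$ and $z$.*

*Proof.* Take $\nu\in\mathcal A(y)$ with $J(\nu)<\infty$. Lemma 2.1 and integration by parts give $Q(\mu,\nu)=\int U\,d\nu=ym+\int_0^\infty U'Z\,dt$. Therefore
$$J(\nu)=ym-\tfrac12Q(\mu)+\tfrac12Q(\nu-\mu)+\int_0^\infty(\kappa+U')Z\,dt.$$
The last two terms are non-negative and vanish for $\nu=\mu$. This proves optimality and (3.2).

For a resilient kernel, uniqueness follows because $\sqrt Q$ is a norm. For a purely permanent kernel $U'=0$, so the last term vanishes only if $Z=0$. ∎

**Lemma 3.3.** *i) Every solution of $\mathrm{FBP}(K,z)$ satisfies*
$$\kappa z\,F\Big(\frac m{2\kappa}\Big)\le m^2\le4\kappa z\,F\Big(\frac m{2\kappa}\Big).\tag{3.3}$$

*ii) Let $K_n\to K$ vaguely in $\mathcal K$, let $z_n\to z>0$, and let $(\mu_n,m_n,\tau_n)$ solve $\mathrm{FBP}(K_n,z_n)$. Then $\tau_n$ is bounded, $m_n$ converges to some $m$ and $\mu_n$ converges weakly to some $\mu$. For every limit point $\tau$ of $\tau_n$, the triple $(\mu,m,\tau)$ solves $\mathrm{FBP}(K,z)$.*

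*Proof.* i) Put $\theta=m/\kappa$. Among closed intervals of length $\theta$, the centred one has the largest $K$-measure. Hence (3.1) gives
$$\frac{m\theta}2\le\int_0^\theta U\,dt\le2zF(\theta/2)\le\int_{-\theta/2}^{\tau+\theta/2}U\,dt\le2m\theta.$$

ii) Concavity gives $F_n(t)\le F_n(1)\max(1,t)$, and $F_n(1)$ is bounded. By (3.3) and (3.1), $m_n$ and $\tau_n$ are bounded. Every subsequence therefore has a further subsequence along which $m_n$, $\tau_n$ and $\mu_n$ converge and the potentials converge locally uniformly on $[0,\infty)$.

The $\mu_n$ are carried by one compact set, so along this subsequence $K_n*\mu_n\to K*\mu$ vaguely. All conditions of Definition 3.1 pass to the limit. By Proposition 3.2, the limits $\mu$ and $m$ do not depend on the subsequence. ∎

## 4. Lattice kernels

We call $K\in\mathcal K$ a *lattice kernel* of mesh $h$ if $\eta=0$, $G$ is bounded and affine on each interval $[jh,(j+1)h]$, and the numbers $g_j:=G(|j|h)$ satisfy
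$$c_j:=2g_j-g_{j-1}-g_{j+1}<0\quad\text{for }j\ne0.$$
The differences $d_j:=g_j-g_{j+1}$, $j\ge0$, are then positive and strictly decreasing.

Let $\mu=\sum_{j=0}^nx_j\delta_{jh}\ge0$ have mass $z$, and put $u_j:=U(jh)$. The potential $U$ is affine between lattice points. It is non-decreasing on $(-\infty,0]$, and it is convex and non-increasing on $[nh,\infty)$. Consequently $(\mu,m,nh)$ solves $\mathrm{FBP}(K,z)$ as soon as
$$u_j=m-\kappa hj\quad(0\le j\le n),\qquad u_n-u_{n+1}\le\kappa h.\tag{4.1}$$

We write $R_\tau\mu$ for the image of $\mu$ under the reflection $t\mapsto\tau-t$.

**Lemma 4.1.** *For a lattice kernel there are numbers $0=z_0<z_1<\cdots\to\infty$ with the following property. For positive $z\in[z_n,z_{n+1}]$, the problem $\mathrm{FBP}(K,z)$ has a solution $(\mu_z,m(z),nh)$ with $\mu_z$ carried by the lattice. For positive $y\le z$ in this interval,*
$$\mu_z=\frac{z+y}{2y}\,\mu_y+\frac{z-y}{2y}\,R_{nh}\mu_y,\qquad\frac{m(z)-\kappa nh/2}z=\frac{m(y)-\kappa nh/2}y.\tag{4.2}$$

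*Proof.* For $n=0$ take $\mu_z=z\delta_0$, $m(z)=g_0z$ and $z_1=\kappa h/d_0$.

Now let $n\ge1$. Suppose that $\mu=\mu_{z_n}$ is carried by $[0,(n-1)h]$ and that $u_j=m(z_n)-\kappa hj$ for $0\le j\le n$. Then
$$u_n-u_{n+1}=\sum_jx_jd_{n-j}<\sum_jx_jd_{n-1-j}=u_{n-1}-u_n=\kappa h.$$
Reflection reverses the slope of the potential. Hence the probability measure $\omega:=(\mu+R_{nh}\mu)/(2z_n)$ has the constant potential $(m(z_n)-\kappa nh/2)/z_n$ on $[0,nh]$.

It follows that $\mu_z:=\mu+(z-z_n)\omega$ satisfies the equalities in (4.1), with $m(z)$ as in (4.2). Its difference $u_n-u_{n+1}$ is affine and strictly increasing in $z$. Define $z_{n+1}$ as the size at which this difference reaches $\kappa h$. This completes the induction.

The first identity in (4.2) holds because $\mu_y+R_{nh}\mu_y=2y\omega$. Finally, $\kappa nh\le m(z_n)$ and (3.3) force $z_n\to\infty$. ∎

Put $T(z):=nh$ on $[z_n,z_{n+1})$ and $\bar\mu_z:=\mu_z/z$. We note three consequences of (4.2). First, with $m'_+$ denoting the right derivative,
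$$T(z)=\frac2\kappa\big(m(z)-zm'_+(z)\big).\tag{4.3}$$
The slope of the continuous, piecewise affine function $m$ thus drops at each $z_n$, so $m$ is concave.

Second, $\partial_z(z^{-1/2}\mu_z)=\frac12z^{-1/2}R_{T(z)}\bar\mu_z$ between the points $z_n$. Integrating from zero and substituting $zv^2$ for the size, we obtain
$$\bar\mu_z=\int_0^1R_{T(zv^2)}\,\bar\mu_{zv^2}\,dv.\tag{4.4}$$

Third, reflection preserves the modulus of the Fourier transform, and the two coefficients in (4.2) differ by one. Therefore
$$|\hat\mu_z(\xi)|\ge|\hat\mu_y(\xi)|\quad\text{for }0<y\le z,\ \xi\in\mathbb R.\tag{4.5}$$

**Lemma 4.2.** *For a lattice kernel, every $z>0$ and every $f\in C_c^\infty(-T(z),T(z))$,*
$$-\int f''\,dK=\frac{\kappa z}\pi\int_{\mathbb R}\frac{\hat f(\xi)}{|\hat\mu_z(\xi)|^2}\,d\xi.\tag{4.6}$$

*Proof.* There is nothing to prove for $z<z_1$. Write $\mu_z=\sum x_j\delta_{jh}$ and $P_z(\zeta):=\sum x_j\zeta^j$. We show by induction on $n\ge1$ that two statements hold for $z\in[z_n,z_{n+1}]$. The polynomial $P_z$ has no zero in the closed unit disc, and the Fourier coefficients $b_j(z)$ of $2\kappa hz/|P_z|^2$ on the unit circle equal $c_j$ for $|j|<n$.

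*Step 1)* At $z=z_1$ the polynomial is the constant $z_1$, and $b_0=2\kappa h/z_1=2d_0=c_0$.

*Step 2)* Suppose that both statements hold at $z_n$, and put $P=P_{z_n}$. The function $B(\zeta):=\zeta^nP(1/\zeta)/P(\zeta)$ is analytic on the closed disc and has modulus one on the circle. Hence $|B|\le1$ in the disc.

By (4.2), $P_z=(\alpha+\beta B)P$ with $\alpha>\beta\ge0$ and $\alpha^2-\beta^2=z/z_n$. Thus $P_z$ has no zero in the closed disc. On the circle, the series for the Poisson kernel gives
$$\frac z{|P_z|^2}=\frac{z_n}{|P|^2}\sum_{l\in\mathbb Z}\Big(-\frac\beta\alpha\Big)^{|l|}B^l.$$
For $l\ge1$ the function $B^l/|P|^2=\zeta^nB^{l-1}/P^2$ has no Fourier coefficient of index below $n$. The terms with $l\le-1$ are the complex conjugates of these. Hence $b_j(z)=b_j(z_n)$ for $|j|<n$ and all $z\in[z_n,z_{n+1}]$.

*Step 3)* Let $z=z_{n+1}$. The potential is affine on $[0,(n+1)h]$, so
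$$\sum_{j=0}^nc_{n-j}x_j=2u_n-u_{n-1}-u_{n+1}=0.$$
The sum $\sum_{j=0}^nb_{n-j}x_j$ is the $n$-th Fourier coefficient of $2\kappa hz/\overline{P_z}$, so it vanishes as well. The terms with $j\ge1$ in the two sums agree, and $x_0=P_z(0)\ne0$. Therefore $b_n=c_n$. Both sequences are even, which closes the induction.

*Step 4)* As distributions, $-K''=h^{-1}\sum c_j\delta_{jh}$. Also $\hat\mu_z(\xi)=P_z(e^{ih\xi})$, and the $b_j$ are summable. By Fourier inversion the right-hand side of (4.6) equals $h^{-1}\sum b_jf(jh)$. Only the indices $|j|<n$ contribute, and (4.6) follows. ∎

## 5. Solution for a general kernel

The mesh does not appear in (4.3)–(4.6). This allows us to pass to an arbitrary kernel.

**Theorem 5.1.** *Let $K\in\mathcal K$ and $\kappa>0$.*

*i) For every $z>0$, problem (2.2) has a unique optimal strategy $\mu_z$, and $\mu_z\ge0$.*

*ii) $C(z)=\int_0^zm(y)\,dy$, where $m\ge0$ is concave, $m(0+)=0$ and $m(z)/\sqrt z$ is non-decreasing.*

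*iii) Define $T$ by (4.3). Then $T$ is non-decreasing, $T(0+)=0$, and $(\mu_z,m(z),\tau)$ solves $\mathrm{FBP}(K,z)$ for every $\tau\in[T(z-),T(z)]$. Liquidation ends exactly at time $T(z-)$.*

*iv) If $V_1,V_2,\dots$ are independent and uniform on $(0,1)$, then $\mu_z/z$ is the law of*
$$X_z:=\sum_{n\ge1}(-1)^{n-1}\,T\big(zV_1^2\cdots V_n^2\big).\tag{5.1}$$

*Proof.* *Step 1)* Let $K_h$ be the lattice kernel with
$$g_j=G((j+1)h)+h2^{-j}+\frac{2\eta}h\mathbf 1_{\{j=0\}},\qquad j\ge0.$$
The affine interpolant of the first term lies between $G(t+2h)$ and $G(t)$. The last term contributes a triangle of area $2\eta$ on $[-h,h]$. Hence $K_h\to K$ vaguely as $h\to0$.

By Lemmas 4.1 and 3.3, $\mathrm{FBP}(K,z)$ has a solution, and the lattice solutions satisfy $\mu_z^h\to\mu_z$ and $m_h(z)\to m(z)$. Proposition 3.2 gives i).

The limit $m$ is concave, hence continuous on $(0,\infty)$, and (3.2) gives $C'=m$. By (3.3) we have $m(0+)=0$. Since $0\le C(z)\le zm(z)$, also $C(0+)=0$.

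*Step 2)* By concavity, $T$ is non-decreasing and right-continuous, and $T_h(z)\to T(z)$ wherever $m$ is differentiable. At such points Lemma 3.3 shows that $(\mu_z,m(z),T(z))$ solves $\mathrm{FBP}(K,z)$.

Now approach an arbitrary $z$ through such points, from the left and from the right, keeping the kernel fixed. Lemma 3.3 shows that both $\tau=T(z-)$ and $\tau=T(z)$ give solutions. By Definition 3.1, so does every intermediate value.

From (3.1) we get $\kappa T\le m$. This implies $T(0+)=0$. By (4.3) it also implies $2zm'_+\ge m$, which completes ii).

*Step 3)* Equation (4.4) passes to the limit by dominated convergence. Iterating it $n$ times shows that $\bar\mu_z$ is the law of the $n$-th partial sum in (5.1) plus a remainder. The remainder has modulus at most $T(zV_1^2\cdots V_n^2)$, which tends to zero almost surely. This proves iv).

Finally, $X_z\ge T(zV_1^2)-T(zV_1^2V_2^2)$. For any $\varepsilon>0$ the right-hand side exceeds $T(z-)-\varepsilon$ with positive probability. The support of $\mu_z$ therefore ends at $T(z-)$. ∎

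A trader who knows $\kappa$ and the impact curve can thus reproduce the optimal schedule without estimating the kernel. Note also that adding a constant to $G$ adds a multiple of $z^2$ to $J$. Permanent impact therefore changes neither $\mu_z$ nor $T$.

## 6. Recovery of the kernel

**Theorem 6.1.** *Fix $\kappa>0$.*

*i) For every $K\in\mathcal K$ and $z>0$, the transform $\hat\mu_z$ has no real zero and (4.6) holds. In other words, on $(-T(z),T(z))$ the distribution $-K''$ is the inverse Fourier transform of $2\kappa z/|\hat\mu_z|^2$.*

*ii) If $K_1,K_2\in\mathcal K$ have the same optimized impact on $(0,z]$, then $K_1=K_2$ on $(-\tau,\tau)$, where $\tau=\min\{T_1(z),T_2(z)\}$.*

*iii) For a resilient kernel $T(\infty)=\infty$. The map $K\mapsto I$ is one-to-one on $\mathcal K$.*

*Proof.* i) Put $\theta=m(z)/\kappa$ and $y=z/(1+\theta^2\xi^2)$. By Theorem 5.1,
$$|\xi|T(y)\le|\xi|\,m(y)/\kappa\le|\xi|\,\theta\sqrt{y/z}\le1.$$
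Since $\mu_y\ge0$ is carried by $[0,T(y)]$, we get $|\hat\mu_y(\xi)|\ge y\cos(1/2)\ge y/2$. For lattice kernels (4.5) now gives
$$|\hat\mu_z(\xi)|\ge\frac z{2(1+\theta^2\xi^2)}.\tag{6.1}$$
This bound passes to the limit $K_h\to K$.

Suppose that $m$ is differentiable at $z$. For small $h$ the support of $f$ lies in $(-T_h(z),T_h(z))$. As $\hat f$ decays rapidly, (6.1) allows dominated convergence in Lemma 4.2, and (4.6) follows. For any other $z$, approach it from the right through points of differentiability and use Lemma 3.3 and (6.1) again.

ii) The two kernels have the same $m$ on $(0,z]$ and the same $T$ on $(0,z)$. By (5.1) they have the same $\mu_z$. By i), $(K_1-K_2)''=0$ on $(-\tau,\tau)$. Being even, $K_1-K_2$ has a constant density $a$ there. The two potentials of $\mu_z$ then differ by $az$ on $(0,\tau)$. Both equal $m(z)-\kappa t$ on that interval, so $a=0$.

iii) Let $K$ be resilient. Removing permanent impact does not change $T$, so assume $G(\infty)=0$. Then $F(t)/t\to0$ as $t\to\infty$. Since $m(z)/\sqrt z$ is positive and non-decreasing, $m(z)\to\infty$, and (3.3) gives $m(z)/z\to0$. By (4.3),
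$$\big(m(z)/z\big)'=-\frac{\kappa T(z)}{2z^2}\quad\text{almost everywhere}.\tag{6.2}$$
Integrating from $z$ to infinity yields $m(z)\le\kappa T(\infty)/2$ for all $z$. Hence $T(\infty)=\infty$.

A purely permanent kernel has $T=0$ and $m(z)=Gz$. The curve $I$ therefore tells us whether $K$ is resilient, and it determines $K$ in either case. ∎

The reconstruction is explicit. One computes $m=(zI)'$, then $T$ from (4.3), then $\mu_z$ from (5.1), and then $K''$ from (4.6). The remaining constant is fixed by $U(0)=m(z)$.

We next apply these results to the classical problem with a deadline and no drift. For $\tau>0$ let
$$W(\tau):=\inf\{Q(\nu):\ \nu\in\mathcal E\text{ is carried by }[0,\tau],\ \nu(\mathbb R)=1\}.$$
The least cost of selling $z$ shares by time $\tau$ is $z^2W(\tau)/2$. In the next statement $\kappa>0$ is an auxiliary parameter.

**Proposition 6.2.** *Let $K$ be resilient. Given $\tau>0$, choose $z$ with $T(z-)\le\tau\le T(z)$.*

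*i) The unique minimizer is $\omega_\tau=(\mu_z+R_\tau\mu_z)/(2z)$. Its potential equals $W(\tau)$ on $[0,\tau]$ and is at most $W(\tau)$ elsewhere. For $\nu\in\mathcal E$ carried by $[0,\infty)$,*
$$\begin{aligned}Q(\omega_\tau,\nu)&=W(\tau)\,\nu(\mathbb R)&&\text{if }\nu\text{ is carried by }[0,\tau],\\Q(\omega_\tau,\nu)&\le W(\tau)\,\nu(\mathbb R)&&\text{if }\nu\ge0.\end{aligned}\tag{6.3}$$

*ii) $W$ is convex and strictly decreasing, and*
$$W(\tau)=\max_{y>0}\frac{m(y)-\kappa\tau/2}y,\tag{6.4}$$
*with the maximum attained at $y=z$.*

*iii) Two resilient kernels with the same $W$ on $(0,\bar\tau)$ agree on $(-\bar\tau,\bar\tau)$.*

*Proof.* i) The size $z$ exists because $T(0+)=0$ and $T(\infty)=\infty$. Put $w=(m(z)-\kappa\tau/2)/z$, and let $U$ be the potential of $\mu_z$. The potential of $\omega_\tau$ is $(U(t)+U(\tau-t))/(2z)$, which equals $w$ on $[0,\tau]$.

Let $\nu$ be carried by $[0,\tau]$. Applying Lemma 2.1 to $\nu$ and to $R_\tau\nu$ gives $Q(\omega_\tau,\nu)=w\,\nu(\mathbb R)$. If $\nu$ has unit mass, it follows that $Q(\nu)=w+Q(\nu-\omega_\tau)$. Thus $W(\tau)=w$ and the minimizer is unique.

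The function $t\mapsto\int G(|t-u|)\,\omega_\tau(du)$ is lower semicontinuous and at most $w$ almost everywhere on $[0,\tau]$. It is therefore at most $w$ at $\tau$. Beyond $\tau$ it is non-increasing and coincides with the potential. Negative $t$ are covered by symmetry. Lemma 2.1 now gives the inequality in (6.3).

ii) By (4.3) and the choice of $z$, the number $w$ lies between the one-sided derivatives of $m$ at $z$. Concavity gives $m(y)\le m(z)+w(y-z)=wy+\kappa\tau/2$, which is (6.4). An attained maximum of strictly decreasing affine functions is convex and strictly decreasing.

iii) Let $\sigma<\bar\tau$ be a point of differentiability of the common function $W$. By ii), any size associated with $\sigma$ equals $z(\sigma):=-\kappa/(2W'(\sigma))$, for either kernel. Fix one such point $\tau$ and put $z=z(\tau)$. Then $m_1(z)=m_2(z)$.

Suppose that $T_1(y)<T_2(y)$ for some $y<z$. Both numbers are at most $\tau$, so we can pick a point of differentiability $\sigma$ strictly between them. The first kernel gives $z(\sigma)>y$ and the second gives $z(\sigma)\le y$, a contradiction. By symmetry $T_1=T_2$ on $(0,z)$, and (6.2) gives $m_1=m_2$ on $(0,z]$. Theorem 6.1 shows that the kernels agree on $(-\tau,\tau)$. Now let $\tau\nearrow\bar\tau$. ∎

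## 7. Recovery under unknown drift

An observer rarely knows what the trader expected the price to do. In this section we take
$$S(t)=s-\phi(t)+N(t),$$
where $\phi$ is continuous, $\phi(0)=0$, and $\phi$ does not depend on the order size. The trader only sells. She minimizes $\frac12Q(\nu)+\int\phi\,d\nu$ over measures $0\le\nu\in\mathcal E$ of mass $z$ with compact support in $[0,\infty)$. We denote the infimum by $C_\phi(z)$.

**Definition 7.1.** Let $D$ be continuous and non-decreasing on $(0,\bar z]$, with $D(0+)=0$ and $\bar D:=D(\bar z)>0$. The pair $(K,\phi)$ has *duration curve* $D$ if for every $z\le\bar z$ there is a minimizer $\nu_z$ whose support is $[0,D(z)]$.

This is a condition on observed behaviour. It holds with $D=T$, for example, when $\phi(t)=\kappa t$, $G$ is strictly convex and $T(\bar z)>0$. In that case the potential is strictly convex on any open interval free of mass, while it is affine on $[0,T(z)]$. The support is thus $[0,T(z)]$, and $T(z-)=T(z)$. Proposition 7.3 provides many further examples.

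**Theorem 7.2.** *Let $K$ be resilient and let $(K,\phi)$ have duration curve $D$. Then*
$$C_\phi''(z)=W(D(z))\quad(0<z<\bar z),\qquad\nu_z=\int_0^z\omega_{D(y)}\,dy\quad(0<z\le\bar z).\tag{7.1}$$
*Two such pairs with the same $C_\phi$ and the same $D$ on $(0,\bar z]$ have the same kernel on $(-\bar D,\bar D)$ and the same $\phi$ on $[0,\bar D]$.*

If $D$ vanishes somewhere, then $\eta=0$ and $G(0)<\infty$. In that case we set $\omega_0=\delta_0$ and $W(0)=G(0)$. The function $W$ remains continuous, since $G(\tau)\le W(\tau)\le G(0)$, and (6.3) remains valid.

*Proof.* *Step 1)* Put $\ell(z):=(Q(\nu_z)+\int\phi\,d\nu_z)/z$. For $\nu\in\mathcal E$ with compact support in $[0,\infty)$ define
$$L_z(\nu):=Q(\nu_z,\nu)+\int\phi\,d\nu-\ell(z)\nu(\mathbb R)=\int(2\eta\dot\nu_z+H)\,d\nu,$$
where $H(t):=\int G(|t-u|)\,\nu_z(du)+\phi(t)-\ell(z)$. Then $L_z(\nu_z)=0$. Moving $\nu_z$ towards another positive measure of mass $z$ shows that $L_z(\nu)\ge0$ whenever $\nu\ge0$.

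Apply this to the restrictions of $\nu_z$ to Borel sets. We find that $2\eta\dot\nu_z+H=0$ holds $\nu_z$-almost everywhere. Since $H$ is lower semicontinuous, $H\le0$ on the whole support $[0,D(z)]$. Hence $2\eta\dot\nu_z+H\le0$ on that interval, almost everywhere if $\eta>0$. Together with the positivity of $L_z$ this gives
$$L_z(\nu)=0\quad\text{for all }\nu\in\mathcal E\text{ carried by }[0,D(z)].\tag{7.2}$$

*Step 2)* Take $y<z$, put $\Delta=\nu_z-\nu_y$, and write $W_z$ for $W(D(z))$. Then
$$L_z(\nu)-L_y(\nu)=Q(\Delta,\nu)-(\ell(z)-\ell(y))\,\nu(\mathbb R).$$
By (7.2), the left-hand side is non-positive for $\nu=\omega_{D(z)}$ and zero for $\nu=\omega_{D(y)}$. Using (6.3) we obtain
$$(z-y)W_z\le\ell(z)-\ell(y)\le(z-y)W_y.$$
Thus $\ell'=W\circ D$. Expanding the objective around $\nu_z$ gives $C_\phi(x)\ge C_\phi(z)+\ell(z)(x-z)$ for all $x\le\bar z$. Therefore $C_\phi'=\ell$, which proves the first formula in (7.1).

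*Step 3)* For $\nu=\Delta$ the left-hand side above equals $-L_y(\nu_z)\le0$. Hence $Q(\Delta)\le(z-y)^2W_y$, and (6.3) gives
$$Q\big(\Delta-(z-y)\omega_{D(z)}\big)=Q(\Delta)-(z-y)^2W_z\le(z-y)^2(W_y-W_z).$$
Apply this on each cell of a partition of $[y,z]$ and use the triangle inequality for $\sqrt Q$. As $W\circ D$ is uniformly continuous on $[y,z]$, the Riemann sums of $x\mapsto\omega_{D(x)}$ converge to $\Delta$ in this norm. By Lemma 2.1 they converge weakly.

The integrand is weakly continuous, because $Q(\omega_\sigma-\omega_\tau)=|W(\sigma)-W(\tau)|$. Thus $\Delta=\int_y^z\omega_{D(x)}\,dx$. Letting $y\to0$ proves the second formula.

*Step 4)* By (7.1), the curves $C_\phi$ and $D$ determine $W$ on $(0,\bar D)$. By Proposition 6.2 they determine $K$ on $(-\bar D,\bar D)$. Since $G$ is continuous, they determine $Q$ on measures carried by $[0,\bar D]$. Hence they determine every $\omega_{D(y)}$ and, by (7.1), the measure $\nu_{\bar z}$. Equation (7.2) now determines $\phi$ on $[0,\bar D]$ up to a constant, which is fixed by $\phi(0)=0$. ∎

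The following converse shows that Definition 7.1 excludes no resilient kernel.

**Proposition 7.3.** *Let $K$ be resilient. Let $D$ be continuous and strictly increasing on $(0,\bar z]$, with $D(0+)=0$ and $\int_0^{\bar z}W(D(y))\,dy<\infty$. Then there is a non-decreasing $\phi$ such that $(K,\phi)$ has duration curve $D$, with $C_\phi(0+)=C_\phi'(0+)=0$.*

*Proof.* Write the potential of $\omega_\tau$ on $[0,\infty)$ as $W(\tau)-\Gamma_\tau$. By Proposition 6.2 and its proof, $\Gamma_\tau$ vanishes on $[0,\tau]$, is non-decreasing, is at most $W(\tau)$, and is continuous away from $\tau$. By dominated convergence,
$$\phi:=\int_0^{\bar z}\Gamma_{D(y)}\,dy$$
is continuous and non-decreasing, and $\phi(0)=0$.

Define $\nu_z$ by (7.1) and put $\ell(z)=\int_0^zW(D(y))\,dy$. The potential $U$ of $\nu_z$ is bounded. On $[0,\infty)$ it is continuous and satisfies
$$U+\phi=\ell(z)+\int_z^{\bar z}\Gamma_{D(y)}\,dy.$$
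This equals $\ell(z)$ on $[0,D(z)]$ and is no smaller elsewhere. By Lemma 2.1, the cost of any competitor $\nu$ exceeds that of $\nu_z$ by at least $\int(U+\phi)\,d(\nu-\nu_z)\ge0$.

Since $W$ is strictly decreasing, $\tau$ belongs to the support of $\omega_\tau$. Weak continuity of $\tau\mapsto\omega_\tau$ then shows that $\nu_z$ has support $[0,D(z)]$. Finally, $C_\phi'=\ell$ and $0\le C_\phi(z)\le z\ell(z)$. ∎

For $0\le\gamma\le1$ let $K_\gamma$ be the kernel with $F(t)=t^{1-\gamma}$. Thus $G(t)=(1-\gamma)t^{-\gamma}$ when $\gamma<1$, while $K_1$ is purely temporary impact.

**Corollary 7.4.** *In Theorem 7.2, suppose that $C_\phi(z)/z$ and $D(z)$ are positive multiples of $z^p$ and $z^q$, where $0<p<1$ and $q>0$. Then*
$$\gamma:=\frac{1-p}q\le1.$$
*Moreover, $K$ is a multiple of $K_\gamma$ on $(-\bar D,\bar D)$, and $\phi$ is a multiple of $t^{p/q}$ on $[0,\bar D]$. All such exponents with $p+q\ge1$ occur.*

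*Proof.* By (7.1), $W$ is a positive multiple of $\tau^{-\gamma}$ on $(0,\bar D)$. Selling at a constant rate shows that $W(\tau)\le2F(\tau)/\tau$, so $\gamma\le1$. By scaling, the function $W$ of $K_\gamma$ is also a multiple of $\tau^{-\gamma}$. Proposition 6.2 identifies the kernel.

By (7.1), the measures $\nu_z/z$ are dilations of one fixed measure by the factors $D(z)$. Test (7.2) with the uniform law on $[0,D(z)]$. Both $\ell(z)$ and the $Q$-term are multiples of $z^p$, so the average of $\phi$ over $[0,D(z)]$ is one too. This gives the form of $\phi$. The last claim is Proposition 7.3 applied to $K_\gamma$. ∎

When the drift is unknown, the square-root law $p=1/2$ is thus compatible with every $\gamma\in(0,1]$, and duration decides between them. Duration proportional to $\sqrt z$ forces temporary impact and constant drift. Duration proportional to $z$ forces $G(t)\propto t^{-1/2}$ and $\phi(t)\propto\sqrt t$.

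## 8. The square-root law

### 8.1 Attainable impact curves

We return to constant drift. Recall that a positive function $g$ is regularly varying with index $p$, at zero or at infinity, if $g(xt)/g(t)\to x^p$ for all $x>0$ as $t$ tends to that point.

**Theorem 8.1.** *Let $\kappa>0$ and $0\ne K\in\mathcal K$.*

*i) $I$ is concave and its elasticity satisfies $\frac12\le zI'(z)/I(z)\le1$. If the elasticity equals $\frac12$ at a single size, then $G\equiv0$.*

*ii) Conversely, let $\psi>0$ be such that $\psi(z)/\sqrt z$ is non-decreasing and $\psi(z)/z$ is non-increasing on $(0,\infty)$. Then some kernel with completely monotone $G$ has $\psi/4\le m\le4\psi$.*

*iii) Let $0\le\gamma\le1$. At zero, and likewise at infinity, $I$ is regularly varying with index $1/(1+\gamma)$ if and only if $F$ is regularly varying with index $1-\gamma$.*

*iv) The non-decreasing function $I(z)/\sqrt z$ has the limits*
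$$\lim_{z\to0}\frac{I(z)}{\sqrt z}=\frac43\sqrt{\kappa\eta},\qquad\lim_{z\to\infty}\frac{I(z)}{\sqrt z}=\frac43\sqrt{\kappa\Big(\eta+\int_0^\infty G\,dt\Big)}\le\infty.$$

*Proof.* i) We have $I(z)=\int_0^1m(xz)\,dx$, so $I$ is concave. By Theorem 5.1, $xm(z)\le m(xz)\le\sqrt x\,m(z)$ for $x\le1$. Hence
$$\tfrac12m\le I\le\tfrac23m.\tag{8.1}$$
The elasticity equals $m/I-1$, which gives the bounds.

If the elasticity is $1/2$ at $z$, then $m$ is a multiple of $\sqrt y$ on $(0,z)$. For $y<z$ this gives $\kappa T(y)=m(y)$, so the potential of $\mu_y$ vanishes at $T(y)$. Beyond that time the potential is non-increasing, so $\int G(t-u)\,\mu_y(du)=0$ for all $t>T(y)$. The support of $\mu_y$ reaches $T(y)$. Thus $G$ vanishes at arbitrarily small arguments, and $G\equiv0$.

ii) The function $\psi$ is a continuous increasing bijection of $(0,\infty)$. Define $\Phi$ by $\Phi(\psi(y)/2\kappa)=\psi(y)^2/(\kappa y)$. Then $\Phi$ is non-decreasing and $\Phi(t)/t$ is non-increasing.

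The function $\inf_{u>0}\Phi(u)(1+t/u)$ is concave and non-decreasing in $t$, and it lies between $\Phi$ and $2\Phi$. It can be written as $a+bt+\int\min(t,u)\,\Pi(du)$ with $a,b,\Pi\ge0$. Put
$$F(t):=\frac12\Big(a+bt+\int u(1-e^{-t/u})\,\Pi(du)\Big).$$
Then $G=F'$ is completely monotone and $\Phi/4\le F\le\Phi$. Write $m(z)=\psi(y)$. Inequality (3.3) gives $z/4\le y\le4z$, and the claim follows.

iii) For $a>0$ let $K^a$ have cumulative kernel $F^a(t)=F(at)/F(a)$. Put $z_a=a^2/F(a)$. The map $a\mapsto z_a$ is an increasing bijection of $(0,\infty)$. Rescaling time by $a$ and mass by $z_a$ in (2.2) gives
$$I^a(x)=I(xz_a)/a.\tag{8.2}$$
Since $K_\gamma^a=K_\gamma$, the impact curve $I_\gamma$ of $K_\gamma$ is a multiple of $x^{1/(1+\gamma)}$. The curve of $bK_\gamma$ is $I_\gamma(bx)$.

The functions $F^a$ are bounded by $\max(1,t)$, and their derivatives are convex and non-increasing. Every sequence of them therefore has a subsequence that converges on $(0,\infty)$ to the cumulative kernel $F^*$ of some $K^*\in\mathcal K$, with $F^*(1)=1$. The kernels then converge vaguely. By Lemma 3.3 and dominated convergence, the impact curves converge pointwise.

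If $F$ is regularly varying with index $1-\gamma$, then $K^a\to K_\gamma$, and (8.2) gives the regular variation of $I$.

Conversely, let $I$ be regularly varying with index $1/(1+\gamma)$. By (8.2), the impact curve of every limit point $K^*$ is a positive multiple of $x^{1/(1+\gamma)}$. By Theorem 6.1, $K^*$ is a multiple of $K_\gamma$, and $F^*(1)=1$ forces $K^*=K_\gamma$. Hence $F^a(t)\to t^{1-\gamma}$.

iv) For $G=0$, the problem FBP is solved by the rate $\kappa(T-t)^+/(2\eta)$ with $m=\kappa T=2\sqrt{\kappa\eta z}$. In particular $I_1(1)=\frac43\sqrt\kappa$.

If $F$ has a finite positive limit at the end point in question, then $K^a\to K_1$. The claim follows from (8.2), because $a=\sqrt{z_aF(a)}$. If the limit is zero or infinite, the claim follows from (3.3) and (8.1). ∎

### 8.2 Geometric Brownian prices

Brunovský, Černý and Komadel (2018) take $dS=\lambda S\,dt+\sigma S\,dB$ with $S(0)=s$. We consider their falling market, $\lambda<0$, without interest or discounting, and allow any kernel in $\mathcal K$. Strategies are adapted random measures $0\le\nu\in\mathcal E$ of mass at most $z$. Let $\tilde C(z)$ be the infimum of the expected shortfall
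$$\tilde J(\nu):=sz-E\Big[\int S\,d\nu-\tfrac12Q(\nu)\Big].$$

**Proposition 8.2.** *Compute $C$, $m$ and $\mu_z$ with $\kappa=|\lambda|s$, and put*
$$\theta=\frac{m(z)}\kappa,\qquad\varepsilon=|\lambda|\theta+\frac{4\sigma}3\sqrt{\frac\theta{2\pi}}.$$
*Then $(1-\varepsilon)C(z)\le\tilde C(z)\le\tilde J(\mu_z)\le C(z)$. Every strategy that does at least as well as $\mu_z$ satisfies $E[Q(\nu-\mu_z)]\le2\varepsilon C(z)$.*

*Proof.* Since $S(t)=E[\int_t^\infty|\lambda|S(u)\,du\mid\mathcal F_t]$, we have
$$\tilde J(\nu)=E\Big[\int_0^\infty|\lambda|SZ\,dt+\tfrac12Q(\nu)\Big].$$
As $E[|\lambda|S(t)]\le\kappa$, this gives $\tilde J(\mu_z)\le C(z)$.

By Lemma 2.1 and (3.1),
$$Q(\mu_z,\nu)\ge\int(m(z)-\kappa t)^+\,\nu(dt)=zm(z)-\kappa\int_0^\theta Z\,dt.$$
Expand $Q(\nu)$ around $\mu_z$ and use (3.2) and $0\le Z\le z$. The result is
$$\tilde J(\nu)\ge C(z)+\tfrac12E[Q(\nu-\mu_z)]-\kappa z\int_0^\theta E[(1-S(t)/s)^+]\,dt.$$
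The Black–Scholes formula for an at-the-money put gives $E[(1-S(t)/s)^+]\le|\lambda|t+\sigma\sqrt{t/2\pi}$. The last term is therefore at most $\varepsilon zm(z)/2$ in modulus. By (8.1) this is at most $\varepsilon C(z)$. ∎

Since $\theta\to0$ as $z\to0$, the small-order statements in Theorem 8.1 iii) and iv) also hold for $\tilde C(z)/z$. Moreover, $\mu_z$ does not depend on permanent impact. The proposition thus gives a quantitative form, in this setting, of the conjecture that permanent impact has little effect on the strategy.

### 8.3 Examples

*Temporary impact.* Parametrization 2 of Brunovský, Černý and Komadel (2018) has $G=0$, $\eta=7.5\times10^{-6}$, $s=z=100$, $\lambda=-0.1$ and $\sigma=0.2$. Here $\varepsilon<0.016$. Our duration is $4.33$ trading days, against their simulated average of $4.36$.

*Exponential resiliency.* For $\eta=0$ and $G(t)=ge^{-\beta t}$ one has $W(\tau)=g/(1+\beta\tau/2)$ (Obizhaeva and Wang, 2013). Put $z_*=\kappa/(g\beta)$. Proposition 6.2 gives $T(z)=\frac2\beta(\sqrt{z/z_*}-1)^+$, and
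$$m(z)=gz\quad(z\le z_*),\qquad m(z)=g\big(2\sqrt{zz_*}-z_*\big)\quad(z\ge z_*).$$
Optimized impact crosses over from a linear law to a square root. Bucci et al. (2019) report a crossover of this shape in meta-order data.

*Power-law resiliency.* For $K_\gamma$ with $0<\gamma\le1$, put $b=(1+\gamma)/2$. By (5.1), $Y=X_z/T(z)$ has the same law as $V^{1/b}(1-Y)$, where $V$ is uniform and independent of $Y$. The unique solution on $[0,1]$ is the $\mathrm{Beta}(b,b+1)$ law. The optimal selling rate is therefore proportional to $t^{b-1}(T-t)^b$.

## 9. Conclusions

For linear impact with convex resiliency and a known constant drift, the optimized impact curve contains the whole model. It gives the duration through its tangents, the schedule through an alternating series, and the kernel through a Fourier integral. With an unknown deterministic drift, a second curve is needed. When selling is uninterrupted and duration grows continuously from zero, the duration curve separates a resilient kernel from the expected price move.

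Under constant drift the square root is the most concave power law such a model can produce. It holds exactly only for temporary impact, and it holds for large orders precisely when the kernel is non-zero and integrable.

Our identification results assume exact data, a risk-neutral trader and an expected price path common to all order sizes. For geometric Brownian prices we have an error bound rather than exact identification. Non-linear raw impact and rates of recovery from noisy data remain open.
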